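\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\vth}{\vartheta}
\newcommand{\vep}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title{On Exponential Ergodicity, Limit Theorems and Goodness-of-fit Testing
for Fractional Diffusions with Lipschitz Dissipative Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic differential equations in $\R^d$ with additive fractional
noise of any Hurst index $H\in(0,1)$. The drift is Lipschitz and contracts at
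large distances; it may have many wells, of any depth. The law of the solution
started from a fixed point is shown to converge to equilibrium exponentially
fast in total variation. We then obtain limit theorems for all additive
functionals with a moment of order greater than two. For $H\le1/2$ they are
asymptotically normal. For $H>1/2$ they expand into finitely many Hermite sums
of the noise and an asymptotically normal remainder, and the coefficients are
the derivatives of the stationary mean with respect to a constant force. This
covers the local time estimator of the invariant density when $dH<1$. For $d=1$
and a smooth drift known up to a shift, we deduce two Cram\'er--von Mises type
tests which are asymptotically parameter free for every $H$. They are consistent
against the drifts of our class whose invariant law is not a shift of the
hypothetical one.
\end{abstract}

\section{Introduction}

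We study goodness-of-fit testing for a stochastic differential equation driven
by a fractional Brownian motion (fBm), when the null hypothesis specifies the
drift up to an unknown shift. For Brownian noise, Negri and Zhou \cite{NZ} proved
that the Cram\'er--von Mises statistics built on the local time estimator (LTE)
and on the empirical distribution function (EDF) are asymptotically parameter
free (APF). Their drift need not be monotone. Their proof uses the Markov
property, the explicit invariant density and a martingale representation of the
estimators. All three are lost when the Hurst index $H$ differs from $1/2$. The
larger part of this paper builds an ergodic theory and a limit theory to replace
them, in any dimension, for Lipschitz drifts which contract at large distances.

It is useful to recall what happens in discrete time. For independent
observations the APF property of shift families goes back to Darling \cite{Da}.
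For functions of a long memory Gaussian sequence, the limit of the partial sums
is governed by the Hermite rank (Dobrushin and Major \cite{DM}, Taqqu \cite{Ta},
Breuer and Major \cite{BM}). When the long memory dominates, the empirical
process is asymptotically of rank one (Dehling and Taqqu \cite{DT}). Ho and Hsing
\cite{HH} expanded the empirical process of a long memory linear sequence in the
derivatives of the distribution function. Estimating a shift can cancel the first
term of this expansion; see Beran and Ghosh \cite{BG} and Koul and Surgailis
\cite{KS}. In these works the observations are explicit functions of a Gaussian
or linear process. The same is true of the fractional Ornstein--Uhlenbeck process
(see Gehringer and Li \cite{GL}), but not of the solution of a nonlinear equation.

In continuous time, the Brownian theory is presented in Kutoyants \cite{Ku}.
Other parameter free and distribution free tests are given in \cite{Ku2,KK}, and
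Brutsche and Rohde \cite{BR} study a test which is stable as $H\to1/2$. For a
fixed $H\ne1/2$, ergodicity was established by Hairer \cite{Ha}, with a total
variation rate $t^{-\gamma}$, $\gamma<1/8$ at best. Faster rates have been obtained
by restricting the non-monotonicity of the drift. Panloup and Richard \cite{PR}
prove a sub-exponential rate for drifts which are nowhere expanding, and Li and
Sieber \cite{LS} prove an exponential rate when the expansion is small enough.
Statistical and concentration results mostly assume a drift which contracts
everywhere \cite{Sa,CM,LNT,Va}. Amorino, Nualart, Panloup and Sieber \cite{ANPS}
bound the risk of kernel estimators of the invariant density for semi-contractive
drifts, and the regularity of this density is studied in \cite{LPS}. To our
knowledge, for drifts with deep wells neither an exponential rate nor the limit
laws of additive functionals were known. Theorems \ref{T1} and \ref{T2} provide
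both. Note that \cite{Ha} also allows initial values depending on the past of the
noise, and drifts of polynomial growth when $H<1/2$. We do not treat these cases.

The main idea is to write the fBm as the sum of a Gaussian process $Y$ and of
smooth bumps with independent normal amplitudes, one in each unit of time. Given
$Y$, the solution is a Markov chain, and two copies of it can be coupled at a rate
which does not depend on $Y$. The coupling has no memory to compensate, because
the memory is carried by $Y$, which the two copies share. It follows that the
stationary solution is, up to an exponentially small probability, a function of a
finite window of a Gaussian process.

Several of our tools are borrowed. Splitting an independent component off a
Gaussian field is familiar in percolation \cite{DGRS}. For Markov chains in a
random environment see \cite{LR}. We use coupling from the past \cite{PW}, the
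random lattice coupling of Wilson \cite{Wi} and a distance of the type used by
Hairer and Mattingly \cite{HM}. Lemma \ref{Lwin} is a form of the local
independence of fBm studied by Norros and Saksman \cite{NS}.

\section{Main Results}

Let $B$ be a two-sided fBm in $\R^d$, with independent coordinates and
$\E(B^i_t-B^i_s)^2=|t-s|^{2H}$, where $H\in(0,1)$. We observe the solution of
\begin{equation}\label{equ}
\dd X_t=S(X_t)\,\dd t+\dd B_t,\qquad X_0=x\in\R^d,\quad 0\le t\le T .
\end{equation}
The drift satisfies the following conditions throughout the paper.

\medskip
$\mathcal{ES}$. {\it There is $L>0$ such that $|S(x)-S(y)|\le L|x-y|$ for all $x,y$.}

\smallskip
$\mathcal A_0$. {\it There are $\kappa,R>0$ such that}
\[
\langle S(x)-S(y),x-y\rangle\le-\kappa|x-y|^2\qquad\text{\it whenever }|x-y|\ge R .
\]
No relation between $L$, $\kappa$ and $R$ is required, and $S$ need not be a
gradient. For instance, $S(x)+x$ can be any bounded Lipschitz function.

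\begin{theorem}\label{T1}
Under $\mathcal{ES}$ and $\mathcal A_0$, for every $H\in(0,1)$ the equation has a
stationary weak solution $\bar X$ with finite moments of all orders, and there
are $C,\lambda>0$ such that
\[
\big\|\mathcal L\big((X_{t+s})_{s\ge0}\big)-\mathcal L\big((\bar X_s)_{s\ge0}\big)\big\|_{TV}
\le C(1+|x|)\,e^{-\lambda t},\qquad x\in\R^d,\ t\ge0 .
\]
\end{theorem}

The proof is given in Section \ref{S3}.

For $c\in\R^d$ the drift $S+c$ satisfies the same conditions. We call $c$ a
constant force and write $\bar X^c$ for the corresponding stationary solution. Let
$\K$ be a real separable Hilbert space and $G:C([0,1],\R^d)\to\K$ a measurable map.
Paths are restricted to $[0,1]$ when $G$ is applied to them. Put
\[
\|G\|_p=\big(\E\|G(\bar X)\|^p\big)^{1/p},\qquad J(c)=\E\,G(\bar X^c).
\]
We call $J$ the \emph{response} of $G$. Let $\He_k$ be the monic Hermite
polynomials, and $\He_\alpha(y)=\prod_i\He_{\alpha_i}(y_i)$ for a multi-index
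$\alpha$. Finally, let
\[
\xi_n=B_{n+1}-B_n,\qquad
m=\begin{cases}0,&H\le1/2,\\ \lfloor1/(2-2H)\rfloor,&H>1/2.\end{cases}
\]

\begin{theorem}\label{T2}
Let $\mathcal{ES}$ and $\mathcal A_0$ hold, and let $\|G\|_p<\infty$ for some $p>2$.

{\rm(i)} If $H>1/2$, then $J(c)$ is well defined for all $c$ and extends to an
entire function on $\mathbb C^d$. On each bounded set, $\|J(c)\|\le C\|G\|_p$.

{\rm(ii)} Let $H\in(0,1)$, let $X$ be the solution of \eqref{equ} or the stationary
solution, and put
\[
G_n^0=G(X_{n+\cdot})-\sum_{|\alpha|\le m}\frac{\partial^\alpha J(0)}{\alpha!}\,\He_\alpha(\xi_n).
\]
Then $N^{-1/2}\sum_{n=0}^{N-1}G_n^0$ converges in law in $\K$ to a centred Gaussian
element $\eta_G$, possibly degenerate, whose law is the same for all these solutions.

{\rm(iii)} For the stationary solution there is $\nu=\nu(H)>1$ such that
\[
|\E\langle G_0^0,G_n^0\rangle|\le C\|G\|_p^2\,(1+|n|)^{-\nu},\qquad
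\E\|\eta_G\|^2=\sum_{n\in\Z}\E\langle G_0^0,G_n^0\rangle .
\]
The constants $C$ do not depend on $G$.
\end{theorem}

The proof is given in Section \ref{S4}.

For $H\le1/2$ only the mean is subtracted, so (ii) is the central limit theorem.
For $H>1/2$ the role of the Hermite rank is played by the order $k\ge1$ of the
first nonzero derivative of $J$ at $0$, with $k=\infty$ if $J$ is constant. Indeed,
take $d=1$ and $\K=\R$, and apply to the Hermite sums the classical theorems of
\cite{BM,DM,Ta}. The sum $\sum_{n<N}(G(X_{n+\cdot})-J(0))$ then has
\begin{itemize}
\item a normal limit at the scale $\sqrt N$, if $k(2-2H)>1$;
\item a normal limit at the scale $\sqrt{N\ln N}$, if $k(2-2H)=1$;
\item a Hermite limit of order $k$ at the scale $N^{1-k(1-H)}$, if $k(2-2H)<1$.
\end{itemize}

We turn to the estimators. The LTE $\hat f_T$ is the density of the measure
$A\mapsto T^{-1}\int_0^T\ind_{\{X_t\in A\}}\dd t$. For $d=1$ the EDF is
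$\hat F_T(y)=T^{-1}\int_0^T\ind_{\{X_t<y\}}\dd t$. Let $f(\cdot,c)$ and $F(\cdot,c)$ be
the density and the distribution function of $\bar X^c_0$, and write $f=f_0$ and
$F=F_0$ when $c=0$. For $1\le k\le m$ (and $d=1$) put
\[
f_k=\partial_c^kf(\cdot,c)\big|_{c=0},\qquad F_k=\partial_c^kF(\cdot,c)\big|_{c=0},\qquad
u_{k,T}=\frac1{k!\,T}\sum_{n=0}^{\lfloor T\rfloor-1}\He_k(\xi_n).
\]

\begin{theorem}\label{T3}
Let $\mathcal{ES}$ and $\mathcal A_0$ hold, and let $dH<1$. Then $\hat f_T$, $f$ and
$f_k$ exist in $L^2(\R^d)$, and
\begin{equation}\label{expf}
\eta_T=\sqrt T\Big(\hat f_T-f-\sum_{k=1}^mu_{k,T}f_k\Big)\Longrightarrow\eta
\qquad\text{in }L^2(\R^d),
\end{equation}
where $\eta$ is centred Gaussian. For $d=1$ the same holds for $\hat F_T$, $F$ and
$F_k$, with a limit $\eta^F\in L^2(\R)$ such that $(\eta^F)'=\eta$. If $H>1/2$, then
$f_1\neq0$ and
\[
T^{1-H}(\hat f_T-f)\Longrightarrow\zeta f_1,\qquad\zeta\sim\mathcal N(0,1).
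\]
\end{theorem}

The proof is given in Section \ref{S5}.

From now on in this section $d=1$. Let $H$ and a function $S_*$ be known, and
consider the hypothesis
\[
\mathcal H_0:\qquad S(y)=S_*(y-\vth)\quad\text{for some }\vth\in\R .
\]
In the testing problem $f$, $F$, $f_k$ and $F_k$ refer to the drift $S_*$. We add a
regularity condition.

\medskip
$\mathcal A$. {\it The function $S_*$ is infinitely differentiable, and each of its
derivatives of order at least one is bounded.}

\medskip
Let $\hat\vth_T$ be any estimator such that, under $\mathcal H_0$,
\begin{equation}\label{rate}
\hat\vth_T-\vth=O_{\P}(T^{-b}),\qquad b=\min(1/2,\,1-H).
\end{equation}
By Theorem \ref{T2}, one such estimator is
\begin{equation}\label{mean}
\hat\vth_T=\frac1T\int_0^TX_t\,\dd t-\int yf(y)\,\dd y .
\end{equation}

For $H>1/2$ the terms $u_{k,T}f_k$ in \eqref{expf} are larger than $T^{-1/2}$. They
lie in a known finite-dimensional space, so they can be removed. Define
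\[
V^F=\mathrm{span}\big\{F_k^{(j)}:\ j\ge0,\ 0\le k\le m,\ 1\le j+k\le\max(m,1)\big\},
\]
where $(j)$ denotes the derivative in the space variable, and
$V=\{v':v\in V^F\}$. With $\|\cdot\|$ the norm of $L^2(\R)$, our statistics are
\begin{align*}
\delta_T&=T\min_{v\in V,\ \|v\|\le1/\ln T}\int\big(\hat f_T(y+\hat\vth_T)-f(y)-v(y)\big)^2\dd y,\\
\Delta_T&=T\min_{v\in V^F,\ \|v\|\le1/\ln T}\int\big(\hat F_T(y+\hat\vth_T)-F(y)-v(y)\big)^2\dd y .
\end{align*}
The bound on $\|v\|$ serves only for consistency. For $\vep\in(0,1)$, let
$\mathcal K_\vep$ be the class of tests whose rejection probability tends to $\vep$
for every $\vth$.

\begin{theorem}\label{T4}
Let $d=1$ and $H\in(0,1)$. Suppose that $S_*$ satisfies $\mathcal{ES}$, $\mathcal A_0$
and $\mathcal A$, and that \eqref{rate} holds. Then, under $\mathcal H_0$,
\[
\delta_T\Longrightarrow\delta=\min_{v\in V}\|\eta-v\|^2,\qquad
\Delta_T\Longrightarrow\Delta=\min_{v\in V^F}\|\eta^F-v\|^2 .
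\]
The laws of $\delta$ and $\Delta$ are continuous, and they do not depend on $\vth$, on
$x$ or on the estimator. If $d_\vep$ and $c_\vep$ are their $1-\vep$ quantiles, the
tests $\psi_T=\ind_{\{\delta_T>d_\vep\}}$ and $\Psi_T=\ind_{\{\Delta_T>c_\vep\}}$ are in
$\mathcal K_\vep$.
\end{theorem}

The proof is given in Section \ref{S6}, where the uncorrected statistics are also
discussed. The functions $f_k$ and the thresholds are not explicit in general, but
they depend only on $S_*$ and $H$.

\section{Proof of Theorem \ref{T1}}\label{S3}

Write $\widetilde\varphi(\omega)=\int e^{i\omega t}\varphi(t)\dd t$. For a real step
function $\varphi$ with compact support, the spectral representation of fBm gives
\begin{equation}\label{spec}
\|\varphi\|_H^2:=\E\Big(\int\varphi\,\dd B^1\Big)^2
=c_H\int|\widetilde\varphi(\omega)|^2|\omega|^{1-2H}\dd\omega .
\end{equation}
Fix $\tau\in(0,1)$ such that $L^2\tau e^{L\tau}\le\kappa/2$.

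\begin{lemma}\label{Lsplit}
There are a nonzero function $h\in C_c^\infty(1-\tau,1)$, $h\ge0$, and a continuous
centred Gaussian process $Y$ in $\R^d$ with the following properties. The law of
the increments of $Y$ is invariant under integer shifts. If $h_n=h(\cdot-n)$ and
$(\gamma_n)$ are i.i.d.\ standard normal vectors independent of $Y$, then
\[
Y+\sum_{n\in\Z}\gamma_nh_n
\]
is an fBm. Moreover,
$\frac12\|\varphi\|_H^2\le\E(\int\varphi\,\dd Y^1)^2\le\|\varphi\|_H^2$.
\end{lemma}

\noindent\textbf{Proof.} Take any nonzero $h\ge0$ in $C_c^\infty(1-\tau,1)$ and put
$\psi(t)=\int\varphi(s)h'(s-t)\dd s$. Since
$\psi(n)^2\le2\int_n^{n+1}(\psi^2+\psi'^2)$, Plancherel's formula gives
\[
\sum_n\Big(\int\varphi h_n'\Big)^2
\le\frac1\pi\int(1+\omega^2)\,\omega^2|\widetilde h(\omega)|^2|\widetilde\varphi(\omega)|^2\dd\omega
\le C\|\varphi\|_H^2 .
\]
The last step uses that $(1+\omega^2)|\omega|^{1+2H}|\widetilde h(\omega)|^2$ is bounded.
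Multiply $h$ by a small constant, so that $C\le1/2$. The quadratic form
$\|\varphi\|_H^2-\sum_n(\int\varphi h_n')^2$ then lies between $\frac12\|\varphi\|_H^2$
and $\|\varphi\|_H^2$, and it is invariant under integer shifts. Let $Y$ have
independent coordinates, $Y_0=0$, and this form as the variance of
$\int\varphi\,\dd Y^i$. By Kolmogorov's criterion $Y$ has a continuous version.
Adding the bumps restores the variance $\|\varphi\|_H^2$. \qed

\medskip
Note that the bumps vanish at the integers. For $x,\gamma\in\R^d$ and a continuous
path $w$ on $[0,1]$ with $w_0=0$, let $z(x,w,\gamma)$ solve
\[
z_t=x+\int_0^tS(z_s)\dd s+w_t+\gamma h(t),\qquad0\le t\le1 .
\]
With $K=(L+\kappa)R$, the conditions $\mathcal{ES}$ and $\mathcal A_0$ give
\begin{equation}\label{diss}
\langle S(y+v)-S(y),v\rangle\le-\kappa|v|^2+K|v|\qquad\text{for all }y,v .
\end{equation}
The difference of two solutions with the same noise is differentiable. Hence
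\eqref{diss} and Gronwall's lemma yield, with $q=e^{-\kappa}$,
\begin{equation}\label{contr}
|z_1(x,w,0)-z_1(x',w,0)|\le q|x-x'|+K .
\end{equation}
The essential point of the next lemma is its uniformity in $x$ and $w$.

\begin{lemma}\label{Lmin}
The map $\Phi(\gamma)=z_1(x,w,\gamma)-z_1(x,w,0)$ is Lipschitz, with a constant
$\Lambda$ independent of $x$ and $w$. For each $a>0$ there is $\beta\in(0,1)$,
independent of $x$ and $w$, such that for a standard normal vector $\gamma$
\[
\P(\Phi(\gamma)\in A)\ge\beta\,\frac{|A|}{(2a)^d}\qquad\text{for all Borel }A\subset[-a,a)^d .
\]
\end{lemma}

\noindent\textbf{Proof.} Let $h_*=\int h$. For $\gamma,\gamma'\in\R^d$ put
\[
D_t=z_t(x,w,\gamma)-z_t(x,w,\gamma')-(\gamma-\gamma')h(t).
\]
Then $D=0$ on $[0,1-\tau]$ and $|\dot D|\le L|D|+L|\gamma-\gamma'|h$. Therefore
$|D_t|\le\Lambda|\gamma-\gamma'|$ with $\Lambda=Le^{L\tau}h_*$. Since $h(1)=0$, this
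proves the first claim.

Now take $\gamma'=0$ and write $z^0=z(x,w,0)$, so that
$\dot D=S(z^0+\gamma h+D)-S(z^0)$. Apply \eqref{diss} with $v=\gamma h(t)$ and divide
by $h(t)$ where it is positive. We get, for all $t$,
\[
\langle\dot D_t,\gamma\rangle\le-\kappa h(t)|\gamma|^2+K|\gamma|+L\Lambda|\gamma|^2 .
\]
Integrating over $[1-\tau,1]$ and using the choice of $\tau$,
\[
\langle\Phi(\gamma),\gamma\rangle\le-\tfrac12\kappa h_*|\gamma|^2+K|\gamma| .
\]
So there is $\varrho$, independent of $x$ and $w$, such that
$\langle\Phi(\gamma)-y,\gamma\rangle<0$ whenever $|\gamma|=\varrho$ and $y\in[-a,a)^d$.
By Brouwer's theorem, $\Phi(\gamma)=y$ has a solution with $|\gamma|\le\varrho$. Thus
$A$ is the image under $\Phi$ of the set
$A'=\Phi^{-1}(A)\cap\{|\gamma|\le\varrho\}$, and $|A|\le\Lambda^d|A'|$. It remains to
note that the normal density is bounded below on the ball of radius $\varrho$. \qed

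\medskip
We fix the constants
\[
K_1=K+2\Lambda\sqrt d,\qquad R_1=\frac{2K_1}{1-q},\qquad a=\sqrt d\,(R_1+K),
\]
and take $\beta$ from Lemma \ref{Lmin}. Given $(x,w)$, we sample $\gamma$ in three steps.
\begin{enumerate}
\item Toss a coin with success probability $\beta$, and draw $U$ uniformly on
$[0,1)^d$. These do not depend on $(x,w)$.
\item On success, let $y$ be the unique point of the lattice $2a(U+\Z^d)$ in the cube
$z_1(x,w,0)+[-a,a)^d$. It is uniform on this cube. On failure, draw $y$ from the
residual law provided by Lemma \ref{Lmin}. Altogether, $y$ has the law of
$z_1(x,w,\gamma)$ with $\gamma$ standard normal.
\item Draw $\gamma$ from the standard normal law conditioned on $z_1(x,w,\gamma)=y$.
\end{enumerate}
All the spaces are Polish, so the kernels can be chosen jointly measurable. All the
randomness can be generated from one standard normal variable $g$. We obtain a
measurable map $\Gamma$ such that, for every $(x,w)$, the vector $\Gamma(x,w,g)$ is
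standard normal and $z_1(x,w,\Gamma(x,w,g))=y$ almost surely.

Let $(g_n)_{n\in\Z}$ be i.i.d.\ standard normal and independent of $Y$. Put
$w_n=Y_{n+\cdot}-Y_n$, and let $\mathcal G_n$ be generated by $Y$ and $(g_j)_{j<n}$.
A \emph{trajectory started at time $k$} is defined by a $\mathcal G_k$-measurable
value $X_k$ and by the recursion
\[
\gamma_n=\Gamma(X_n,w_n,g_n),\qquad X_{n+t}=z_t(X_n,w_n,\gamma_n),\qquad n\ge k,\ 0\le t\le1 .
\]
Given $\mathcal G_n$, the vector $\gamma_n$ is standard normal. Hence
$(\gamma_n)_{n\ge k}$ is i.i.d.\ and independent of $Y$. By Lemma \ref{Lsplit}, each
trajectory solves our equation with an fBm as the noise. This fBm depends on the
trajectory, but its increments $\xi_n=Y_{n+1}-Y_n$ do not. Two trajectories which
meet at an integer time coincide afterwards.

\begin{lemma}\label{Lcoal}
There are $C,\lambda>0$ such that any two trajectories started at time $k$ satisfy
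\[
\P(X_n\ne X'_n\mid\mathcal G_k)\le C(1+|X_k-X'_k|)\,e^{-\lambda(n-k)},\qquad n\ge k .
\]
\end{lemma}

\noindent\textbf{Proof.} Put $\rho_n=|X_n-X_n'|$. By \eqref{contr} and Lemma \ref{Lmin},
\[
\E(\rho_{n+1}\mid\mathcal G_n)\le q\rho_n+K_1 .
\]
If $\rho_n\le R_1$, the centres of the two cubes in step 2 are at distance at most
$R_1+K$. The cubes then contain the same lattice point with probability at least
$1-\sqrt d(R_1+K)/(2a)=1/2$. So in this case
$\P(\rho_{n+1}=0\mid\mathcal G_n)\ge\beta/2$.

Let $\epsilon=\beta/(4K_1)$ and $M_n=\ind_{\{\rho_n>0\}}+\epsilon\rho_n$. If
$0<\rho_n\le R_1$, then
\[
\E(M_{n+1}\mid\mathcal G_n)\le1-\beta/4+\epsilon q\rho_n\le\max(1-\beta/4,\,q)\,M_n .
\]
If $\rho_n>R_1$, then with $q_1=(1+q)/2$,
\[
\E(M_{n+1}\mid\mathcal G_n)\le1+\epsilon q_1\rho_n\le\frac{1+\epsilon q_1R_1}{1+\epsilon R_1}\,M_n .
\]
If $\rho_n=0$, then $M_{n+1}=0$. In all cases
$\E(M_{n+1}\mid\mathcal G_n)\le e^{-\lambda}M_n$ for a fixed $\lambda>0$, and the
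lemma follows. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T1}.} Let $X^{(k)}$ be the trajectory started
from $0$ at time $k$. The mean $\E|X^{(k-1)}_k|$ is finite and does not depend on $k$.
So Lemma \ref{Lcoal} gives $\P(X^{(k)}_n\ne X_n^{(k-1)})\le Ce^{-\lambda(n-k)}$. By the
Borel--Cantelli lemma, on each half-line $[n,\infty)$ the paths $X^{(k)}$ are
eventually equal as $k\to-\infty$. Call the limit $\bar X$. It is itself a
trajectory, its law is invariant under integer shifts, and
\begin{equation}\label{fin}
\P\big(\bar X\not\equiv X^{(k)}\text{ on }[n,\infty)\big)\le Ce^{-\lambda(n-k)},\qquad n\ge k .
\end{equation}

Let $t=n+s$ with $n$ an integer and $0\le s<1$. Start a solution $X'$ from $x$ at time
$-s$. On $[-s,0]$ drive it by $Y+\Gamma(0,0,g_{-1})h_{-1}$, and continue it as a
trajectory started at time $0$. Its noise is an fBm, so $X'_{n+\cdot}$ has the law of
$X_{t+\cdot}$ in \eqref{equ}. By Gronwall's lemma, $\E|X'_0|\le C(1+|x|)$. Compare $X'$
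with $X^{(0)}$ by Lemma \ref{Lcoal}, and $X^{(0)}$ with $\bar X$ by \eqref{fin}. This gives
\begin{equation}\label{couple}
\P\big(X'\not\equiv\bar X\text{ on }[n,\infty)\big)\le C(1+|x|)e^{-\lambda n}.
\end{equation}
Since $\bar X_{n+\cdot}$ has the law of $\bar X$, the total variation bound follows. The
convergence holds along all real $t$, so the limit law is invariant under all shifts.

Finally, apply \eqref{contr} with $x'=0$ and $w=B_{n+\cdot}-B_n$. Together with
Gronwall's lemma it gives
$|X_{n+1}|\le q|X_n|+C(1+\sup_{t\le1}|B_{n+t}-B_n|)$. By Minkowski's inequality,
\begin{equation}\label{mom}
\sup_{n\ge0}\E\sup_{0\le t\le1}|X_{n+t}|^p<\infty\qquad\text{for all }p\ge1 .
\end{equation}
This bound passes to $\bar X$ by the convergence in total variation. \qed

\section{Proof of Theorem \ref{T2}}\label{S4}

We work on the probability space of $Y$ and $(g_n)$. Let $\sigma$ be the shift by one
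unit of time, so that $\bar X\circ\sigma=\bar X_{1+\cdot}$. For a random variable $U$ put
$\Sigma_N(U)=N^{-1/2}\sum_{n=0}^{N-1}U\circ\sigma^n$.

For an integer $r\ge1$, let $\mathbb H_r$ be the Gaussian Hilbert space spanned by the
increments of $Y$ on $[1-r,1]$ and by $g_{1-r},\dots,g_0$. Let $\mathcal W_r$ be the
$\sigma$-field it generates. For $\R^d$-valued step functions $\varphi$ supported in
$[1-r,1]$, define
\[
\ell\Big(\int\varphi\cdot\dd Y+\sum_ja_jg_j\Big)=\int\varphi(t)\,\dd t\in\R^d .
\]

\begin{lemma}\label{Lwin}
The map $\ell$ extends to $\mathbb H_r$, with $|\ell(\chi)|\le Cr^{1-H}\|\chi\|_2$. For
$\chi,\chi'\in\mathbb H_r$ and $n\ge2r$,
\[
\big|\E[\chi\,(\chi'\circ\sigma^n)]-H(2H-1)n^{2H-2}\,\ell(\chi)\cdot\ell(\chi')\big|
\le C(r/n)^{3-2H}\|\chi\|_2\|\chi'\|_2 .
\]
For $H=1/2$ this covariance is zero.
\end{lemma}

\noindent\textbf{Proof.} It suffices to treat one coordinate of $Y$. Let $\varphi$ be
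supported in $[0,1]$ and let $v\in C^1[0,1]$. Extend $v$ to a $C^1$ function supported
in $[-1,2]$, with comparable norm. Since $|2H-1|<1$, formula \eqref{spec} and the
Cauchy--Schwarz inequality give
\begin{equation}\label{dual}
\Big|\int\varphi v\Big|\le C\|\varphi\|_H\Big(\int|\widetilde v(\omega)|^2|\omega|^{2H-1}\dd\omega\Big)^{1/2}
\le C\|\varphi\|_H\|v\|_{C^1[0,1]} .
\end{equation}
Dilating time by $r$ multiplies $\int\varphi$ by $r$ and $\|\varphi\|_H$ by $r^H$. So
\eqref{dual} with $v=1$, together with the last assertion of Lemma \ref{Lsplit}, proves
the first claim.

No bump meets both windows, and no $g_j$ belongs to both. Hence the covariance in
question is the same as for fBm. Rescale both windows to $[0,1]$, call $\varphi$ and
$\psi$ the rescaled integrands, and put $u=n/r\ge2$. The covariance is
\[
r^{2H}H(2H-1)\int_0^1\!\!\int_0^1\varphi(s)\psi(t)(u+t-s)^{2H-2}\,\dd s\,\dd t .
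\]
The function $(u+t-s)^{2H-2}-u^{2H-2}$ and its derivatives $\partial_s$, $\partial_t$,
$\partial_s\partial_t$ are $O(u^{2H-3})$ on the square. Applying \eqref{dual} in each
variable gives the second claim. \qed

\medskip
Let $e_r=(e_r^1,\dots,e_r^d)$, with $e_r^i\in\mathbb H_r$, be defined by
$\E[e_r\chi]=\ell(\chi)$ for $\chi\in\mathbb H_r$. Put
\[
Z_r(c)=\exp\big(c\cdot e_r-\tfrac12\E(c\cdot e_r)^2\big),\qquad c\in\mathbb C^d .
\]
By the Cameron--Martin formula, for real $c$ the density $Z_r(c)$ adds the drift $c$ to
$Y$ on $[1-r,1]$ and leaves the $g_j$ unchanged. The projection of $e_{r+1}$ on
$\mathbb H_r$ is $e_r$. With Lemma \ref{Lwin} this gives
\begin{equation}\label{Z}
\E(Z_{r+1}(c)\mid\mathcal W_r)=Z_r(c),\qquad\|Z_r(c)\|_2\le\exp(C|c|^2r^{2-2H}).
\end{equation}

Call $U\in L^2(\mathcal W_r;\K)$ \emph{neutral} if $\E[Z_r(c)U]=O(|c|^{m+1})$ as $c\to0$.
By \eqref{Z} this property is unchanged when $r$ increases. For $H\le1/2$ it simply
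means that $U$ is centred. Since $\E[Z_r(c)\He_\alpha(\xi_0)]=c^\alpha$, the formula
\[
\Pi U=U-\sum_{|\alpha|\le m}\frac1{\alpha!}\,\partial_c^\alpha\E[Z_r(c)U]\big|_{c=0}\,\He_\alpha(\xi_0)
\]
defines a bounded projection of $L^2(\mathcal W_r;\K)$ onto the neutral variables.

\begin{lemma}\label{Lcov}
There are $\nu>1$ and $C$, independent of $r$, such that for all neutral
$U,U'\in L^2(\mathcal W_r;\K)$,
\[
|\E\langle U,U'\circ\sigma^n\rangle|\le C(1+|n|/r)^{-\nu}\|U\|_2\|U'\|_2 .
\]
In particular, $\sup_N\|\Sigma_N(U)\|_2\le C\sqrt r\,\|U\|_2$.
\end{lemma}

\noindent\textbf{Proof.} By symmetry and the Cauchy--Schwarz inequality we may assume
$n\ge2r$ and $\K=\R$. The case $H=1/2$ is then trivial, so let $H\ne1/2$. Write the
chaos expansions $U=\sum_kI_k(\phi_k)$ and $U'=\sum_kI_k(\phi_k')$, with symmetric
kernels in $\mathbb H_r^{\otimes k}$. Define the operator $A$ on $\mathbb H_r$ by
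$\langle\chi,A\chi'\rangle=\E[\chi(\chi'\circ\sigma^n)]$. Then $\|A\|\le1$ and
\[
\E[U\,(U'\circ\sigma^n)]=\sum_{k\ge1}k!\,\langle\phi_k,A^{\otimes k}\phi'_k\rangle .
\]
By Lemma \ref{Lwin}, $A=A_0+A_1$, where the range of $A_0$ lies in
$E=\mathrm{span}(e_r^1,\dots,e_r^d)$ and
\[
\|A_0\|\le C(r/n)^{2-2H},\qquad\|A_1\|\le C(r/n)^{3-2H}.
\]
For $k>m$ we use $\|A^{\otimes k}\|\le\|A\|^{m+1}\le C(r/n)^{(m+1)(2-2H)}$.

Now let $1\le k\le m$. We have
$\E[Z_r(c)I_k(\phi_k)]=\langle\phi_k,(c\cdot e_r)^{\otimes k}\rangle$. By neutrality and
polarization, $\phi_k$ is orthogonal to $E^{\otimes k}$. So $A^{\otimes k}$ can be replaced
by $A^{\otimes k}-A_0^{\otimes k}$, whose norm is at most $C(r/n)^{3-2H}$.

Summing over $k$ gives the claim with $\nu=\min\{3-2H,\,(m+1)(2-2H)\}$. This number
exceeds $1$ by the definition of $m$. \qed

\begin{lemma}\label{Lpoly}
Let $P$ be a neutral polynomial in finitely many elements of $\mathbb H_r$, with
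coefficients in $\K$. Then $\Sigma_N(P)$ converges in law, together with its second
moments, to a centred Gaussian vector.
\end{lemma}

\noindent\textbf{Proof.} We use three known results. Normal limits may be degenerate.
\begin{itemize}
\item[(a)] Let $(\chi_n)$ be a stationary centred Gaussian sequence of vectors with
$\sum_n|\E\chi_0^i\chi_n^j|^k<\infty$ for all $i,j$. If $Q(\chi_0)$ belongs to the $k$-th
chaos, then $N^{-1/2}\sum_{n<N}Q(\chi_n)$ is asymptotically normal
(Arcones \cite{Ar}, Theorem 4).
\item[(b)] A sequence in a fixed chaos is asymptotically normal if its variances
converge and its fourth cumulants tend to zero (Nualart and Peccati \cite{NP}).
\item[(c)] Finitely many asymptotically normal sequences with convergent variances,
lying in distinct fixed chaoses, are jointly asymptotically normal
(Peccati and Tudor \cite{PT}).
\end{itemize}
By the Cram\'er--Wold device we may take $P$ real. Its chaos components are neutral, so
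the variances of their normalized sums converge by Lemma \ref{Lcov}. By
hypercontractivity the squares of these sums are uniformly integrable. In view of (c),
we may assume that $P$ lies in the $k$-th chaos. The case $k=1$ is Gaussian. If $k>m$,
Lemma \ref{Lwin} shows that (a) applies.

Let $2\le k\le m$, so that $H>1/2$. The space $\mathbb H_r$ is the direct sum of
$\mathrm{span}(\xi_0^1,\dots,\xi_0^d)$ and $\ker\ell$. Expand $P$ in Wick products of the
$\xi_0^i$ and of elements of $\ker\ell$. We have
\[
\E\big[Z_r(c)\,{:}\chi_1\cdots\chi_k{:}\big]=\prod_{i=1}^kc\cdot\ell(\chi_i).
\]
By neutrality, the products made of the $\xi_0^i$ alone do not occur. So every product
in $P$ has a factor in $\ker\ell$.

By the diagram formula, the fourth cumulant of $\sum_{n<N}P\circ\sigma^n$ is a finite
linear combination of sums over $0\le n_1,\dots,n_4<N$. Each sum corresponds to a
connected diagram without loops on four vertices. By Lemma \ref{Lwin}, an edge between
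the vertices $i$ and $j$ contributes $O((1+|n_i-n_j|)^{2H-2})$. If one of its ends is a
factor in $\ker\ell$, it contributes $O((1+|n_i-n_j|)^{2H-3})$, which is summable.

Every vertex lies on a summable edge. If the summable edges connect all four vertices,
the sum is $O(N)$. Otherwise they divide the vertices into two pairs, and some other
edge joins the pairs. The sum is then $O(N\cdot N^{2H-1})$. In both cases it is
$o(N^2)$, and (b) applies. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}.} Write $G$ for $G(\bar X)$, and put
$U_r=\E(G\mid\mathcal W_r)$. Let $\bar X'$ be a copy of $\bar X$, conditionally independent
given $\mathcal W_r$. The path $X^{(1-r)}$ on $[0,1]$ is $\mathcal W_r$-measurable. So by
\eqref{fin} the paths $\bar X$ and $\bar X'$ differ on $[0,1]$ with probability at most
$Ce^{-\lambda r}$. H\"older's inequality gives, with $\lambda_1=\lambda(1/2-1/p)$,
\begin{equation}\label{approx}
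\|G-U_r\|_2\le\|G(\bar X)-G(\bar X')\|_2\le C\|G\|_p\,e^{-\lambda_1r}.
\end{equation}

\emph{Proof of} (i). The functions $J_r(c)=\E[Z_r(c)G]=\E[Z_r(c)U_r]$ are entire. By
\eqref{Z} and \eqref{approx},
\begin{equation}\label{Jr}
\begin{split}
\|J_{r+1}(c)-J_r(c)\|&=\big\|\E[Z_{r+1}(c)(U_{r+1}-U_r)]\big\|\\
&\le C\|G\|_p\exp\big(C|c|^2r^{2-2H}-\lambda_1r\big).
\end{split}
\end{equation}
Since $2-2H<1$, the sequence $J_r$ converges exponentially fast, uniformly on bounded
sets. Its limit $J_\infty$ is entire and satisfies $\|J_\infty(c)\|\le C\|G\|_p$ on
bounded sets.

We show that $J_\infty(c)=J(c)$ for real $c$. Suppose first that $G$ is bounded. By
\eqref{fin}, \eqref{Z} and the Cauchy--Schwarz inequality,
\[
J_r(c)-\E\big[Z_r(c)G(X^{(1-r)})\big]\longrightarrow0 .
\]
Under the density $Z_r(c)$ the process $Y$ has the drift $c$ on $[1-r,1]$, and the $g_j$
are still standard normal and independent of $Y$. Hence the $\gamma_n$ of $X^{(1-r)}$ are
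still i.i.d.\ standard normal and independent of $Y$. So on $[1-r,1]$ the process
$X^{(1-r)}$ solves the equation with drift $S+c$. Theorem \ref{T1} for this drift gives
$J_r(c)\to\E G(\bar X^c)$.

For a general $G$, apply this to $\min(\|G\|,j)$ and let $j\to\infty$. We obtain
$\E\|G(\bar X^c)\|\le C\|G\|_p$. The identity $J_\infty=J$ then follows by truncation.

\emph{Proof of} (ii) \emph{and} (iii). Consider the stationary solution. If $H\le1/2$,
then $G_0^0-\Pi U_r=G-U_r$. If $H>1/2$, this difference also contains the coefficients
$\partial^\alpha(J-J_r)(0)$, which are controlled by \eqref{Jr} and Cauchy's estimates.
In both cases, for some $\lambda_2>0$,
\[
\|G_0^0-\Pi U_r\|_2\le C\|G\|_p\,e^{-\lambda_2r}.
\]
Put $D_1=\Pi U_1$ and $D_r=\Pi U_r-\Pi U_{r-1}$ for $r\ge2$. Then
$G_0^0=\sum_{r\ge1}D_r$, where $D_r$ is neutral, $\mathcal W_r$-measurable and
$\|D_r\|_2\le C\|G\|_pe^{-\lambda_2r}$. Lemma \ref{Lcov} yields
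\[
|\E\langle G_0^0,G_n^0\rangle|\le C\|G\|_p^2\,(1+|n|)^{-\nu}\sum_{r,r'\ge1}\max(r,r')^\nu e^{-\lambda_2(r+r')},
\]
which is the bound in (iii). The same lemma shows that
\[
\sup_N\|\Sigma_N(G_0^0-\Pi U_r)\|_2\le C\|G\|_p\sum_{j>r}\sqrt j\,e^{-\lambda_2j}\longrightarrow0,
\qquad r\to\infty .
\]
For fixed $r$, polynomials are dense in $L^2(\mathcal W_r;\K)$, and $\Pi$ maps polynomials to
neutral polynomials. Using Lemma \ref{Lcov} once more, we find neutral polynomials $P$ for
which $\sup_N\|\Sigma_N(G_0^0-P)\|_2$ is arbitrarily small.

By Lemma \ref{Lpoly}, the laws of $\Sigma_N(G_0^0)$ therefore form a Cauchy sequence for
the quadratic Wasserstein distance. Their limit is a limit of centred Gaussian laws, so it
is centred Gaussian. The second moments converge, which gives the formula in (iii).

By \eqref{couple}, the solution started from $x$ can be realized so that it coincides with
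$\bar X$ after an almost surely finite time, with the same $\xi_n$. The two sums then differ
by finitely many terms, so (ii) holds for this solution too. \qed

\section{Proof of Theorem \ref{T3}}\label{S5}

We use the Mandelbrot--Van Ness representation
\[
B_t=c'_H\int\big((t-u)_+^{H-1/2}-(-u)_+^{H-1/2}\big)\dd W_u ,
\]
and we write $(\mathcal F_t)$ for the filtration of the increments of the Wiener process $W$.

\begin{lemma}\label{Ldens}
Let $X$ solve \eqref{equ} and let $0\le s<t\le s+1$. Given $\mathcal F_s$, the law of $X_t$
has a density bounded by $C(t-s)^{-dH}$. If $d=1$ and $S$ satisfies $\mathcal A$, then for
every $j$
\[
\big|\E(e^{i\omega X_t}\mid\mathcal F_s)\big|\le C_j\big(1+|\omega|(t-s)^H\big)^{-j}.
\]
The constants are nonrandom and do not change when $S$ is replaced by $S+c$.
\end{lemma}

\noindent\textbf{Proof.} Put $v=t-s$. Conditioning at a later time if necessary, we may
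assume $Lve^{Lv}\le1/2$. Let $\zeta=(W_t-W_s)/\sqrt v$. For $u\in[s,t]$ we can write
\[
B_u=B'_u+k(u)\zeta,\qquad k(u)=c''_H\,v^{-1/2}(u-s)^{H+1/2},
\]
where $\zeta$ is independent of $\mathcal F_s$ and $B'$ jointly. Condition on $\mathcal F_s$
and $B'$, and write $X_t=k(t)\phi(\zeta)$. We have $0\le k(u)\le k(t)=c''_Hv^H$. So by
Gronwall's lemma $\phi-\mathrm{id}$ is Lipschitz with constant $Lve^{Lv}\le1/2$. Thus
$\phi^{-1}$ is $2$-Lipschitz, and the bound on the density follows.

Under $\mathcal A$, differentiate the equation in $\zeta$. By induction,
$|\partial_\zeta^jX_u|\le C_jk(t)^j$ for $j\ge1$. So $\phi'\ge1/2$ and all the derivatives of
$\phi$ are bounded by nonrandom constants. Now integrate by parts $j$ times in
$\int e^{i\omega k(t)\phi(y)}e^{-y^2/2}\dd y$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T3}.} Let $p_\epsilon$ be the normal density with
covariance $\epsilon I$, and put $l_\epsilon(y)=\int_n^{n+1}p_\epsilon(X_t-y)\dd t$. Then
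\[
\|l_\epsilon\|^2=2\iint_{n<s<t<n+1}p_{2\epsilon}(X_t-X_s)\,\dd s\,\dd t .
\]
Let $s<t$ and $s'<t'$, with $t<t'$. Condition first at time $t\vee s'$ and then at time $s$.
Lemma \ref{Ldens} gives
\[
\E\big[p_{2\epsilon}(X_t-X_s)\,p_{2\epsilon}(X_{t'}-X_{s'})\big]\le C\,(t'-t\vee s')^{-dH}(t-s)^{-dH}.
\]
This is integrable because $dH<1$. Hence $\E\|l_\epsilon\|^4\le C$, uniformly in $\epsilon$
and $n$. By Plancherel's formula $\|l_\epsilon\|$ increases as $\epsilon\downarrow0$, and its
limit is finite exactly when the occupation measure has a density in $L^2$.

For a path on $[0,1]$, let $G$ be this density, and $G=0$ if it does not exist. We have shown
that $G(X_{n+\cdot})$ is almost surely the occupation density, and that
$\sup_n\E\|G(X_{n+\cdot})\|^4<\infty$. By Theorem \ref{T1} both facts pass to $\bar X$ and to
each $\bar X^c$. The response of $G$ is $J(c)=f(\cdot,c)$. Moreover,
\[
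\Big\|T\hat f_T-\sum_{n<\lfloor T\rfloor}G(X_{n+\cdot})\Big\|\le\|G(X_{\lfloor T\rfloor+\cdot})\|=O_{\P}(1).
\]
So \eqref{expf} follows from Theorem \ref{T2} with $p=4$.

For $d=1$ consider also $G^F(y)=\int_0^1(\ind_{\{X_t<y\}}-\ind_{\{0<y\}})\dd t$. Its norm in
$L^2(\R)$ is at most $\sup_{t\le1}|X_t|^{1/2}$, which has all moments by \eqref{mom}.
Theorem \ref{T2} applies to the pair $(G^F,G)$. The relation $(\eta_T^F)'=\eta_T$, in the
sense of distributions, passes to the limit.

Let $H>1/2$. Since $\E\xi_0\xi_n=O(n^{2H-2})$, a computation of the variance gives
\begin{equation}\label{uk}
u_{k,T}=O_{\P}\big(T^{-k(1-H)}\sqrt{\ln T}\big),\qquad1\le k\le m .
\end{equation}
Also $T^{1-H}u_{1,T}=T^{-H}B_{\lfloor T\rfloor}\Longrightarrow\mathcal N(0,1)$. This proves the
last convergence of the theorem.

It remains to show that $f_1\ne0$. Stationarity and the equation give
$\E S(\bar X_0^c)=-c$. By Theorem \ref{T2}(i), the derivative of the response at $0$ is
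continuous in the norm $\|\cdot\|_p$. Hence $\int_{-j}^jS(y)f_1(y)\dd y\to-1$ as
$j\to\infty$, and $f_1\ne0$. \qed

\medskip
\noindent\textbf{Remark.} For $H>1/2$ no estimator of the invariant density improves on the
rate $T^{H-1}$ uniformly over the drifts $S+c$, $|c|\le1$. Indeed, take $c=T^{H-1}$. By
\eqref{dual} and scaling, the likelihood ratio of $B_t+ct$ with respect to $B_t$ on $[0,T]$ has
a bounded second moment. On the other hand, $\|f(\cdot,c)-f\|\sim T^{H-1}\|f_1\|$. Le Cam's
two-point argument concludes.

\section{Proof of Theorem \ref{T4}}\label{S6}

Under $\mathcal H_0$ the process $X-\vth$ solves the equation with drift $S_*$, started from
$x-\vth$. The limits in Theorem \ref{T3} do not depend on the starting point. So we may take
$\vth=0$, and then $e_T=\hat\vth_T$ is the estimation error.

\begin{lemma}\label{Lsmooth}
For $0\le k\le m$ and every $j$, we have $|\widetilde{f_k}(\omega)|\le C_j(1+|\omega|)^{-j}$.
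In particular all the derivatives of $f_k$ are in $L^2(\R)$, so $V$ and $V^F$ are subspaces
of $L^2(\R)$.
\end{lemma}

\noindent\textbf{Proof.} Let $\theta_\omega(c)=\E\exp(i\omega\bar X^c_0)$. By Lemma \ref{Ldens} and
Theorem \ref{T1}, $|\theta_\omega(c)|\le C_j(1+|\omega|)^{-j}$ for all real $c$. This settles
$k=0$. For $H>1/2$, Theorem \ref{T2}(i) and Cauchy's estimates bound each derivative of
$\theta_\omega$ on $[-1,1]$, uniformly in $\omega$. The Landau--Kolmogorov inequality on this
interval gives
\[
|\theta_\omega^{(k)}(0)|\le C\big(\|\theta_\omega\|_\infty+\|\theta_\omega\|_\infty^{1/2}\|\theta_\omega^{(2k)}\|_\infty^{1/2}\big).
\]
The difference quotients in $c$ converge both pointwise and in $L^2(\dd\omega)$. Hence
$\theta_\omega^{(k)}(0)=\widetilde{f_k}(\omega)$ for almost every $\omega$. \qed

\begin{lemma}\label{Lnd}
We have $\P(\eta\in V)<1$ and $\P(\eta^F\in V^F)<1$.
\end{lemma}

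\noindent\textbf{Proof.} Since $(\eta^F)'=\eta$, it suffices to treat $\eta$. We show that it is
rougher than the elements of $V$. Let $G$ be the occupation density, as in Section \ref{S5}.
The Fourier transform of $G_n^0$ is
\[
a_n(\omega)=\int_n^{n+1}e^{i\omega\bar X_t}\dd t-\sum_{k=0}^m\frac{\widetilde{f_k}(\omega)}{k!}\He_k(\xi_n).
\]
Put $\varsigma(\omega)=\sum_{n\in\Z}\mathrm{Re}\,\E[a_n(\omega)\overline{a_0(\omega)}]$. Theorem \ref{T2}(iii),
applied to the bounded functional $\int_0^1e^{i\omega X_t}\dd t$, shows that the terms of this
series are $O((1+|n|)^{-\nu})$, uniformly in $\omega$. By Lemma \ref{Ldens} and Theorem \ref{T1},
\begin{equation}\label{cf}
\big|\E e^{i\omega(\bar X_t-\bar X_s)}\big|\le C_j\big(1+|\omega|\min(1,|t-s|)^H\big)^{-j}.
\end{equation}
By \eqref{cf} and Lemma \ref{Lsmooth}, the terms with $|n|\ge2$ are also $O(|\omega|^{-j})$ for
every $j$, uniformly in $n$. Take a weighted geometric mean of the two bounds. It shows that
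the sum of these terms decays faster than any power of $|\omega|$. Using Lemma \ref{Lsmooth} for
the three remaining terms, we get for every $j$
\[
\varsigma(\omega)=\mathrm{Re}\int_0^1\!\!\int_{-1}^2\E e^{i\omega(\bar X_t-\bar X_s)}\,\dd t\,\dd s+O(|\omega|^{-j}).
\]
Substitute $t=s+u|\omega|^{-1/H}$. For fixed $u$ the drift contributes
$O_{\P}(|\omega|^{1-1/H})=o_{\P}(1)$ to the exponent. So the integrand tends to
$\exp(-|u|^{2H}/2)$. By \eqref{cf} and dominated convergence,
\[
|\omega|^{1/H}\varsigma(\omega)\longrightarrow\int e^{-|u|^{2H}/2}\dd u>0,\qquad|\omega|\to\infty .
\]
Let $Q_A$ be the projection of $L^2(\R)$ on the frequencies $A\le|\omega|\le2A$.
Theorem \ref{T2}(iii), applied to $Q_AG$, gives for large $A$
\[
\E\|Q_A\eta\|^2=\frac1{2\pi}\int_{A\le|\omega|\le2A}\varsigma(\omega)\,\dd\omega\ge C^{-1}A^{1-1/H}.
\]
If $\eta$ belonged almost surely to the finite-dimensional space $V$, then by
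Lemma \ref{Lsmooth} the left side would decay faster than any power of $A$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T4}.} Put $M=\max(m,1)$ and $u_{0,T}=1$. By the definition
of $m$, we have $(M+1)b>1/2$. By \eqref{expf},
\[
\hat f_T(\cdot+e_T)=\sum_{k=0}^mu_{k,T}\,f_k(\cdot+e_T)+T^{-1/2}\eta_T(\cdot+e_T).
\]
Expand $f_k(\cdot+e_T)$ by Taylor's formula to the order $M-k$. By Lemma \ref{Lsmooth} the
remainder has norm $O(|e_T|^{M-k+1})$. By \eqref{rate} and \eqref{uk}, its product with
$u_{k,T}$ is $O_{\P}(T^{-(M+1)b}\sqrt{\ln T})=o_{\P}(T^{-1/2})$. Therefore
\begin{equation}\label{taylor}
\hat f_T(\cdot+e_T)-f=v_T+T^{-1/2}\eta_T(\cdot+e_T)+o_{\P}(T^{-1/2}),
\end{equation}
where
\[
v_T=\sum_{k\le m,\ 1\le j+k\le M}u_{k,T}\,\frac{e_T^j}{j!}\,f_k^{(j)}\in V .
\]
The norm of \eqref{taylor} is $o_{\P}(1/\ln T)$. So, with probability tending to one, the
minimum in $\delta_T$ is attained at the orthogonal projection on $V$. The map
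$(v,e)\mapsto v(\cdot+e)$ is continuous on $L^2(\R)\times\R$, hence
$\eta_T(\cdot+e_T)\Longrightarrow\eta$. This proves $\delta_T\Longrightarrow\delta$. The same
computation with $F_k$ in place of $f_k$ proves $\Delta_T\Longrightarrow\Delta$.

By Lemma \ref{Lnd}, each limit is the squared norm of a nonzero centred Gaussian element. So its
law is continuous, and both tests are in $\mathcal K_\vep$. \qed

\medskip
\noindent\textbf{Remark.} The same expansion describes the uncorrected distance used in
\cite{NZ}. Take the estimator \eqref{mean}, and apply Theorem \ref{T2} jointly to the occupation
density and to $\int_0^1X_t\dd t$. For $H\le1/2$ we have
$(\eta_T,\sqrt Te_T)\Longrightarrow(\eta,\hat u)$, a centred Gaussian pair, and
\[
T\,\|\hat f_T-f(\cdot-\hat\vth_T)\|^2\Longrightarrow\|\eta+\hat uf'\|^2 .
\]
This law does not depend on $\vth$, and it is continuous by Lemma \ref{Lnd}. For $H>1/2$, put
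$\mu_1=\partial_c\E\bar X_0^c|_{c=0}$. Then
\begin{equation}\label{rank1}
T^{2-2H}\,\|\hat f_T-f(\cdot-\hat\vth_T)\|^2\Longrightarrow\zeta^2\,\|f_1+\mu_1f'\|^2,\qquad\zeta\sim\mathcal N(0,1).
\end{equation}
So the uncorrected statistic needs a different normalization and retains at most one degree of
freedom. Its limit can be zero, as Section \ref{S8} shows. The EDF behaves in the same way.

\section{Consistency}

Let the true drift $S$ satisfy $\mathcal{ES}$ and $\mathcal A_0$. Denote by $f_S$ and $F_S$ its
invariant density and distribution function. We consider the alternative
\[
\mathcal H_1:\qquad f_S\ne f(\cdot-\vth)\quad\text{for every }\vth\in\R .
\]

\begin{prop}
Let $S_*$ satisfy the conditions of Theorem \ref{T4}. Under $\mathcal H_1$, for any estimator
$\hat\vth_T$ there is $c_0>0$ such that
\[
\P_S(\delta_T>c_0T)\longrightarrow1,\qquad\P_S(\Delta_T>c_0T)\longrightarrow1 .
\]
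In particular, both tests are consistent.
\end{prop}

\noindent\textbf{Proof.} The function $\vth\mapsto\|f_S-f(\cdot-\vth)\|$ is continuous and positive,
and it has a positive limit as $|\vth|\to\infty$. So its infimum $D$ is positive. By the triangle
inequality,
\[
\sqrt{\delta_T/T}\ge D-\|\hat f_T-f_S\|-1/\ln T .
\]
Theorem \ref{T3} for the drift $S$ shows that $\|\hat f_T-f_S\|\to0$ in probability. The argument
for $\Delta_T$ is the same, since $\|F_S-F(\cdot-\vth)\|\to\infty$ as $|\vth|\to\infty$. \qed

\medskip
For $H=1/2$ we have $S=f_S'/(2f_S)$, so $\mathcal H_1$ contains every drift of our class which is
not a shift of $S_*$. For $H\ne1/2$ we do not know whether the invariant law determines the drift.

\section{Examples}\label{S8}

For the fractional Ornstein--Uhlenbeck process, $S_*(y)=-y$, the density $f$ is centred normal and
$\bar X^c=\bar X+c$. Hence $f_k=(-1)^kf^{(k)}$ and $\mu_1=1$. The limit in \eqref{rank1} is zero,
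because a constant force acts exactly as a shift. This is the cancellation known from
\cite{BG,KS}. The space $V$ is spanned by the first $\max(m,1)$ derivatives of $f$, and
\eqref{expf} has the form of the expansion of Ho and Hsing \cite{HH}.

Now let
\[
S_*(y)=-y+A\tanh y,\qquad A>1 .
\]
This drift has two wells, and the barrier between them grows without bound with $A$. The
conditions $\mathcal{ES}$ and $\mathcal A$ hold, and $\mathcal A_0$ holds with $\kappa=1/2$ and
$R=4A$. So all our results apply, for every $A$ and every $H$.

Since $S_*$ is odd, $\bar X^{-c}$ has the law of $-\bar X^c$. If $\varphi$ is even, measurable and of
polynomial growth, the response of $\int_0^1\varphi(X_t)\dd t$ is therefore even. So for $\vth=0$ the
integral $\int_0^T\varphi(X_t)\dd t$ satisfies the central limit theorem at the scale $\sqrt T$ for all
$H<3/4$. In contrast, the LTE converges only at the rate $T^{H-1}$ as soon as $H>1/2$. For
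$1/2<H<3/4$ we have $V=\mathrm{span}\{f',f_1\}$. The test $\psi_T$ then amounts to fitting, to first
order, a small constant force together with the shift.

\end{document}
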